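\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tilc}{\tilde{c}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A note on the typical behavior of the bisection in deterministic gradient sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic gradient sampling finds new subgradients by a bisection whose known failures and slow runs occur at one carefully placed input. We ask what it does for a typical input. If the sampling radius is random, then its worst expected number of steps is $\kappa^{2/5}$ up to logarithmic factors, where $\kappa$ measures nonconvexity. For a fixed radius, the best possible bound is linear in $\kappa$. Termination for almost every radius is guaranteed when weak lower semismoothness fails on a countable set, but not when it fails on any prescribed uncountable compact set. Finally, the improved bisection can run forever on an open set of inputs for a Lipschitz function, and the original bisection can do so for a continuously differentiable function.
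\end{abstract}

\section{Introduction}

Many descent methods for a locally Lipschitz function $f:\R^n\to\R$ approximate the \emph{Goldstein $\varepsilon$-subdifferential} \cite{G1977} at a point $x_0$ by finitely many Clarke subgradients \cite{C1990} from the $\varepsilon$-ball around $x_0$. Classical \emph{gradient sampling} \cite{BLO2005} draws them at random. Its deterministic counterpart \cite{MY2012,GP2021} computes a direction $v$ from the subgradients at hand. If $v$ gives too little descent, then the segment of length $\varepsilon$ in this direction is bisected until a useful subgradient turns up. Gebken \cite{G2023} showed that the original bisection can run forever on a semismooth function, and that an improved bisection terminates for all \emph{weakly lower semismooth} functions \cite{M1977,LO2013}.

The cost of such searches has also been studied. Suppose that a slope exceeding the average slope minus $\gamma$ is sought, and that the derivative along the segment decreases by at most $\kappa\gamma$ in total. Kong and Lewis \cite[Corollary 5.6]{KL2022} showed that a closely related bisection needs at most $1+\kappa$ steps, and that no deterministic search has a better order \cite[Example 5.9]{KL2022}. Independent uniform sampling on the segment \cite{ZLJ2020,DDL2022} needs $O(L/\gamma)$ samples for a Lipschitz constant $L$. In terms of $\kappa$ this is again linear, as a function with a single steep increase shows. Logarithmic bounds are known for weakly convex and for smooth functions \cite{DDL2022,JKL2023}, but these classes exclude concave kinks.

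The bad functions in \cite{G2023,KL2022}, like those in the general lower bounds \cite{JKL2023,K2026}, are built around the points that the method visits for one given input. All of these points move when $\varepsilon$ changes. In the spirit of smoothed analysis \cite{ST2004}, it is therefore natural to ask whether the bisection terminates for almost every input, and how long it takes on average. The difficulty is that the bisection is adaptive: through its comparisons of function values, $f$ can read the digits of $\varepsilon$ and steer the search accordingly.

In this note, we answer these questions for the unchanged algorithms.
\begin{itemize}
\item For a random radius, the improved bisection needs $O(\kappa^{2/5}\log^3\kappa)$ steps in expectation (Theorem \ref{thm:upper}). The exponent $2/5$ is sharp, already for piecewise linear functions (Theorem \ref{thm:lower}).
\item It terminates for almost every radius if weak lower semismoothness fails at only countably many points of the search ray (Theorem \ref{thm:countable}). No uncountable compact set of exceptions can be allowed, however thin (Theorem \ref{thm:uncountable}).
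\item Perturbing the whole input replaces neither the assumption nor the modification of \cite{G2023}. The improved bisection can fail on an open set of inputs for a Lipschitz function, and the original one for a $C^1$ function (Theorem \ref{thm:open}).
\end{itemize}

Section \ref{sec:basics} recalls the bisection and describes how its grid depends on the radius. Section \ref{sec:random} contains the positive results and Section \ref{sec:examples} two of the constructions. Section \ref{sec:conclusion} lists open problems, and Appendix \ref{sec:appendix} treats uncountable exceptional sets.

\section{Computing new subgradients by bisection}\label{sec:basics}

We write $|X|$ for Lebesgue measure and $C$ for absolute constants, which may change from line to line.

\subsection{The bisection method}

Let $x_0\in\R^n$, $v\neq0$, $\varepsilon>0$, $c\in(0,1)$ and $\tilc\le c$. Set
\[
r:=\frac{\varepsilon}{\|v\|},\qquad \gamma:=(c-\tilc)\|v\|^2,\qquad h(t):=f(x_0+tv)-f(x_0)+\tilc\,t\|v\|^2 .
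\]
The input is \emph{admissible} if $h(r)>0$. Otherwise, the step of length $\varepsilon$ already decreases $f$ by at least $\tilc\varepsilon\|v\|$. Algorithm \ref{algo} is the \emph{original bisection} of \cite{GP2021} if $\tilc=c$, and the \emph{improved bisection} of \cite{G2023} if $\tilc<c$.

\begin{algorithm}
\caption{Bisection for a new subgradient}\label{algo}
\begin{algorithmic}[1]
\Require An admissible input $(x_0,v,\varepsilon,c,\tilc)$.
\State Set $j=0$ and $[a_0,b_0]=[0,r]$.
\State Let $t=(a_j+b_j)/2$ and evaluate some $\xi\in\partial f(x_0+tv)$.
\State Stop if $\langle\xi,v\rangle>-c\|v\|^2$.
\State Let $[a_{j+1},b_{j+1}]$ be $[t,b_j]$ if $h(t)<h(b_j)$, and $[a_j,t]$ otherwise.
\State Increase $j$ by one and return to step 2.
\end{algorithmic}
\end{algorithm}

Let $N$ be the number of subgradients evaluated under the least favorable choices in step 2, with $N:=0$ for inadmissible inputs. Under these choices, the algorithm stops at the first midpoint in
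\[
G:=\{t: g(t)>-\gamma\},\qquad g(t):=\min_{\xi\in\partial f(x_0+tv)}\langle\xi,v\rangle+\tilc\|v\|^2 .
\]
The function $g$ is lower semicontinuous, and $G$ does not depend on $\tilc$. Midpoints outside $G$ are called \emph{rejected}. All endpoints $a_j,b_j$ other than $0$ and $r$ are rejected midpoints, and by induction
\begin{equation}\label{eq:inv}
h(a_j)<h(b_j)\le h(b_k)\qquad\text{for } j\le k<N .
\end{equation}

The function $f$ is \emph{weakly lower semismooth at} $x$ if
\[
\limsup_{i\to\infty}\,\langle\xi_i,u\rangle\le\liminf_{s\searrow0}\frac{f(x+su)-f(x)}{s}
\]
whenever $u\in\R^n$, $s_i\searrow0$ and $\xi_i\in\partial f(x+s_iu)$. For $x=x_0+tv$ and $u=-v$, this gives
\begin{equation}\label{eq:wls}
\liminf_{s\nearrow t}g(s)\ge\limsup_{s\nearrow t}\frac{h(t)-h(s)}{t-s}.
\end{equation}
At a Lebesgue point of $g$, the left-hand side is at most $g(t)$. So if \eqref{eq:wls} holds for almost every $t$, then
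\begin{equation}\label{eq:ae}
h'\le g\quad\text{almost everywhere.}
\end{equation}

\subsection{Dependence on the radius}

By rescaling $t$, it suffices to consider $r\in[1,2]$. Fix $z>0$ and ignore the countably many $r$ for which $z/r$ is a dyadic rational. The \emph{neighbors of $z$ of depth $k$} are the points $a_k^z<z<b_k^z$ of the grid $r2^{-k}\Z$ adjacent to $z$.

If $z\in[a_k,b_k]$, then $[a_j,b_j]=[a_j^z,b_j^z]$ for all $j\le k$. Conversely, if $z<r$ and the neighbors of $z$ up to some depth satisfy the inequalities in \eqref{eq:inv}, then step 4 produces exactly these neighbors.

The intervals $(2^kz/(l+1),2^kz/l)$ with $l=1,2,\dots$ are called \emph{cells of depth $k$}. They are sets of radii, and each is subdivided by the cells of larger depth.

\begin{lemma}\label{lem:cells}
A cell $(r_1,r_2)$ of depth $k$ has length $r_1r_2/(2^kz)$. For $r=r_1+\theta(r_2-r_1)$ with $\theta\in(0,1)$, we have
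\[
a_k^z=z-(1-\theta)r_12^{-k},\qquad b_k^z=z+\theta r_22^{-k}.
\]
If the cell lies in $[1,2]$ and $X\subseteq(z-2^{-k},z+2^{-k})$ is measurable, then one of these neighbors lies in $X$ on a fraction at least $2^k|X|/4$ of the cell.
\end{lemma}
\begin{proof}
The length is immediate. On the cell, the neighbors are $lr2^{-k}$ and $(l+1)r2^{-k}$, which gives the formulas. At least half of $X$ lies on one side of $z$. The neighbor on that side moves at constant speed through an interval of length at most $2^{1-k}$ containing this half.
\end{proof}

\section{Bisection with a random radius}\label{sec:random}

In this section, we consider the improved bisection and vary only the radius.

\subsection{Proof of termination}

\begin{theorem}\label{thm:countable}
Fix $x_0$, $v$ and $c$. Assume that $f$ is weakly lower semismooth at $x_0+tv$ for all but countably many $t>0$. Then for almost every $\varepsilon$, Algorithm \ref{algo} terminates for every $\tilc<c$ for which the input is admissible.
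\end{theorem}
\begin{proof}
Suppose that $N=\infty$ and let $z$ be the common limit of $a_j$ and $b_j$. By \eqref{eq:inv}, $h(a_j)<h(z)$ for all $j$. In particular $a_j<z$, and $g(a_j)\le-\gamma$ for large $j$. Thus \eqref{eq:wls} fails at $z$. (Up to here, this is the argument of \cite{G2023}.) If $L$ is a Lipschitz constant of $h$ on $[0,z]$, then \eqref{eq:ae} gives
\[
0<h(z)-h(a_j)\le L\,|(a_j,z)\cap G|-\gamma\,|(a_j,z)\setminus G| .
\]
Hence there is some $\vartheta>0$ with
\begin{equation}\label{eq:density}
|G\cap(z-2^{-k},z)|\ge\vartheta2^{-k}\quad\text{for infinitely many }k .
\end{equation}

Only countably many $z$ can occur, so fix one that satisfies \eqref{eq:density}. Let $F$ be the set of $r\in[1,2]$ for which no positive $a_k^z$ lies in $G$. By Lemma \ref{lem:cells}, for infinitely many $k$, the set $F$ misses a fraction $\vartheta/4$ of every cell of depth $k$ in $[1,2]$. The cells shrink as $k\to\infty$, so $|F|=0$ by the Lebesgue density theorem. Since $F$ does not depend on $\tilc$, the claim follows.
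\end{proof}

\subsection{Expected number of steps}

We first bound the probability that the bisection stays with one given point $z$ for a long time. There are two obstacles. A neighbor of $z$ may land on an increasing piece, and then the algorithm stops. Or a left neighbor may land so close to $z$ that it wins the comparison in step 4, and then $z$ is discarded. The exponent $2/5$ comes from balancing the two.

\begin{lemma}\label{lem:epoch}
Let $K$ be a sufficiently large power of $2$, let $B:=8\log_2K$ and $1\le m\le2K^3$. Let $U$ be a union of disjoint open intervals $J$ with weights $M_J\ge1/2$ of sum at most $m$. Let $H:\R\to\R$ be Lipschitz with
\[
H'\le-\tfrac12+\textstyle\sum_JM_J\mathbf 1_J\quad\text{almost everywhere.}
\]
Let $2^{j_1}z\ge K^8$, and let $F$ be the set of $r\in[1,2]$ such that
\[
a_j^z,b_j^z\notin U\quad\text{and}\quad H(a_j^z)<H(b_j^z)\le H(b_k^z)\qquad\text{for } j_1\le j\le k\le j_1+KB .
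\]
Then $|F|\le Cm(\log K)^{3/2}K^{-5/2}$.
\end{lemma}
\begin{proof}
We discard the cells of depth $j_1$ that are not contained in $[1,2]$, which costs measure $O(K^{-8})$. Let $w:=4m/K$, and let $p$ be the power of $2$ with $96\ln K\le pK<192\ln K$.

Divide the depths into $K$ \emph{blocks} $[k,k+B]$, where $k=j_1+iB$. The \emph{annulus} of a block is $\{t:2^{-k-B}<|t-z|\le2^{-k}\}$. A block is \emph{light} if the intervals $J$ with an endpoint in its annulus have total weight at most $w$. The annuli are disjoint, so at least $K/2$ blocks are light.

Fix a light block. Call a cell of depth between $k$ and $k+\log_2K$ \emph{lossy} if at least a fraction $p/8$ of it is covered by cells of depth $k+B$ that are disjoint from $F$. These subcells have relative length at most $4K^{-7}$, and $8m\cdot4K^{-7}\le p/8$. Hence a cell is lossy as soon as
\begin{equation}\label{eq:lossy}
\text{a fraction $p/4$ of it is covered by at most $4m$ intervals disjoint from $F$.}
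\end{equation}
We will select a depth in the block at which the cells that are not lossy have total length at most $Cwp^{3/2}$.

\emph{Case 1: $|U\cap(z-2^{-k'},z+2^{-k'})|\ge p2^{-k'}$ for $k'=k$ or for $k'=k+\log_2(1/p)$.} Select this $k'$. Since $U$ consists of at most $2m$ intervals, Lemma \ref{lem:cells} shows that every cell of depth $k'$ satisfies \eqref{eq:lossy}.

\emph{Case 2: otherwise.} Select the depth $k+1$. Move the point $(z,H(z))$ of the graph to the origin and multiply both coordinates by $2^k$. This preserves slopes, and now
\[
|U\cap(-1,1)|<p,\qquad |U\cap(-p,p)|<p^2 .
\]
In particular, no $J$ covers one side of the annulus. So every $J$ meeting the annulus has an endpoint in it, and these $J$ have total weight at most $w$. With $\eta:=2wp^2$, we obtain
\[
H(a)\ge-wp^2-mK^{-8}\ge-\eta\qquad\text{for }a\in(-p,0).
\]
For $r\in F$, we also have $H(b_{k+1}^z)\le H(b_{k+B}^z)\le2mK^{-8}\le\eta$. The grid of depth $k+1$ now has spacing $r/2$. Thus, for $r\in F$,
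\begin{equation}\label{eq:Y}
a_{k+1}^z\in(-p,0)\quad\Longrightarrow\quad b_{k+1}^z\in Y:=\{t\in[\tfrac14,1]\setminus U:|H(t)|\le\eta\}.
\end{equation}
As $H$ decreases between the intervals $J$, the set $Y$ consists of at most $2m+1$ intervals.

To bound $|Y|$, truncate $H$ to the range $[-\eta,\eta]$. On $[1/4,1]\setminus U$, the truncation decreases by at least $|Y|/2$ in total. Across $J':=J\cap[1/4,1]$, it increases by at most $\min\{2\eta,M_J|J'|\}\le(2\eta M_J|J'|)^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\tfrac12|Y|\le2\eta+(2\eta wp)^{1/2}\le6wp^{3/2}.
\]

Now take a cell $(r_1,r_2)$ of depth $k+1$. For $\theta>1-p$ in Lemma \ref{lem:cells}, the left neighbor lies in $(-p,0)$, while the right neighbor runs through $((1-p)r_2/2,r_2/2)$. If $Y$ covers at most half of the latter interval, then \eqref{eq:Y} implies \eqref{eq:lossy}. Cells are shorter than $p$, so every $r$ in a cell that is not lossy satisfies
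\[
|Y\cap[r/2-p,r/2+p]|\ge p/4 .
\]
The integral of the left-hand side over $r$ is at most $4p|Y|$. Hence these cells have total length at most $16|Y|\le Cwp^{3/2}$, which completes Case 2.

It remains to combine the light blocks. By Markov's inequality, all $r$ outside a set of measure $Cwp^{3/2}$ lie in lossy cells at $K/4$ or more of the selected depths. Let $F_s$ be the union of the cells that meet $F$ and are the $s$-th such lossy cell for their points. By the definition of lossy cells, $|F_{s+1}|\le(1-p/8)|F_s|$. Therefore $|F_{K/4}|\le2e^{-pK/32}\le2K^{-3}$, and $|F|\le C(wp^{3/2}+K^{-3})$.
\end{proof}

The point that the bisection approaches depends on $r$. To deal with this, we compare it with a small set of fixed points each time the remaining nonconvexity halves, as in a heavy path decomposition \cite{ST1983}.

If $h$ is a difference of convex functions, then $h'$ has bounded variation. We call its negative variation the \emph{total decrease} of $h'$. It is twice the \emph{concave deviation} of $h$ from \cite{KL2022}.

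\begin{theorem}\label{thm:upper}
Let $\tilc<c$, $R>0$ and $\kappa\ge2$. Assume that $f$ is weakly lower semismooth at $x_0+tv$ for almost every $t\in(0,2R)$, and that $h'$ has bounded variation on $(0,2R)$ with total decrease at most $\kappa\gamma$. If $r$ is uniformly distributed in $[R,2R]$, then
\[
\mathbb E[N]\le C\kappa^{2/5}(\log\kappa)^3 .
\]
\end{theorem}
\begin{proof}
By scaling, let $R=\gamma=1$. Consider the open subset of $(0,2)$ on which both one-sided derivatives of $h$ exceed $-1$. A component $J$ of this set is a \emph{rise} if its weight $M_J:=1+\sup_Jh'$ exceeds $1/2$. Outside the rises, $h'\le-1/2$.

If a rise ends before $2$, then $h'$ has total decrease at least $M_J$ on $(\inf J,\sup J]$. So these rises have total weight at most $\kappa$, and there are at most $2\kappa+1$ rises altogether. By \eqref{eq:ae}, almost surely no rejected midpoint lies in a rise.

Let $K$ and $B$ be as in Lemma \ref{lem:epoch}, with $K^3\ge\kappa$, and let $I:=\lceil\log_2(2\kappa)\rceil$. We bound the probability that $N>3B+IKB$.

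\emph{Leaving the endpoints.} Suppose that $b_{2B}=r$. By \eqref{eq:inv}, the interval $[a_{2B},r]$ meets a rise, so it contains the left endpoint of that rise. Its length is at most $2K^{-16}$, so this has probability $O(\kappa K^{-16})$.

Suppose next that $a_{2B}=0$. Then $b_1=r/2$ and $b_{2B}$ are rejected, and $h'\le\kappa$ on $(0,b_{2B})$. Thus
\[
0<h(r/2)\le h(b_{2B})\le2\kappa K^{-16}.
\]
The point $r/2$ lies in one of at most $2\kappa+2$ intervals on which $h'\le-1/2$, so this has probability $O(\kappa^2K^{-16})$.

In the remaining case, $a_j$ and $b_j$ are rejected and $a_j\ge K^{-16}$ for $2B\le j<N$. Let $m_j$ be the total weight of the rises in $[a_j,b_j]$. It is nonincreasing in $j$, and it lies in $(1/2,\kappa]$ by \eqref{eq:inv}.

\emph{Reduction to fixed points.} For $0\le i<I$, let epoch $i$ consist of the depths from $3B+iKB$ to $3B+(i+1)KB$. Since $\kappa2^{-I}\le1/2$, there is a first $i$ such that $m_j>\kappa2^{-i-1}$ at the end of epoch $i$. Throughout this epoch, $m_j\le\kappa2^{-i}$.

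List the rises ending before $2$ from left to right, and mark a rise when the cumulative weight reaches or passes a new positive multiple of $\kappa2^{-i-1}$. The midpoints of the marked rises form a set $Z_i$ of at most $2^{i+1}$ points, which does not depend on $r$. The last interval of epoch $i$ contains some $z\in Z_i$, and $z\ge K^{-16}$.

Given $i$ and such a $z$, let $D$ be the union of all intervals $[a,b]\subseteq[0,2)$ that contain $z$, have their endpoints outside the rises and contain weight at most $\kappa2^{-i}$. The rises in $D$ have total weight at most $m:=2\kappa2^{-i}$, and $1\le m\le2K^3$. Extend $h|_D$ with slope $-1$ to a function $H$ on $\R$. Since $D$ contains all intervals of the epoch, $r$ belongs to the set $F$ of Lemma \ref{lem:epoch} for $j_1=3B+iKB$.

\emph{Summation.} Summing the bound of Lemma \ref{lem:epoch} over $z\in Z_i$ gives $C\kappa(\log K)^{3/2}K^{-5/2}$ for each $i$. As $I$ and $B$ are $O(\log K)$, we conclude that
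\[
\mathbb P\big(N>CK\log^2K\big)\le C\kappa\Big(\frac{\log K}{K}\Big)^{5/2}.
\]
Let $K_1$ be a sufficiently large power of $2$ of order $\kappa^{2/5}\log\kappa$. Summing over the powers $K\ge K_1$ of $2$ yields
\[
\mathbb E[N]\le CK_1\log^2K_1+C\kappa\sum_{K\ge K_1}\frac{(\log K)^{9/2}}{K^{3/2}}\le C\kappa^{2/5}(\log\kappa)^3. \qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

In this section, we show that the exponent in Theorem \ref{thm:upper} is sharp and that non-termination can persist under all small perturbations of the input.

\subsection{Sharpness of the exponent}

\begin{theorem}\label{thm:lower}
Let $n=1$, $x_0=0$, $v=1$, $R=1$ and $\tilc<c$. For every large $\kappa$, there is a piecewise linear $f$ satisfying the assumptions of Theorem \ref{thm:upper} for which $N\ge\kappa^{2/5}/C$ with probability at least $1/2$.
\end{theorem}
\begin{proof}
Let $k$ be a large integer and $T:=A\sqrt k$ for a large absolute constant $A$. With $y_i:=(1+1/T)^{-i}$ for $i\ge0$, define
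\[
\varphi(y):=\begin{cases}
-y_{i+1}/T-(y-y_{i+1}), & y_{i+1}<y\le y_i,\\
-T2^{-i}-(y+2^{-i}), & -2^{-i}\le y<-2^{-i-1}.
\end{cases}
\]
This function has slope $-1$ between its jumps, and
\begin{equation}\label{eq:phi}
-2y/T\le\varphi(y)\le-y/T\quad(y>0),\qquad \varphi(y)\le-T|y|\quad(y<0).
\end{equation}
Let $X$ be the union of $[-4^{-k},4^{-k}]$ and of closed intervals of lengths $y_i/T^3$ and $2^{-i}/T^2$ centered at the remaining jumps $y_i$ and $-2^{-i}$, $i\ge1$. Redefine $\varphi$ on the components of $X$ by linear interpolation. This creates $O(kT)$ pieces of slope $O(T^2)$ and $O(k)$ pieces of slope $O(T^3)$. So the total decrease of $\varphi'$ is $O(kT^3)=O(k^{5/2})$. Set $f(t):=\gamma\varphi(t-1)-\tilc t$ on $[0,2]$ and extend it affinely.

Consider the neighbors of $z=1$. A positive neighbor of depth $j$ equals $qr$ for one of at most $2^j$ numbers $q\in[1/4,1]$. Hence it lies in a given set $X'$ with probability at most $4\cdot2^j|X'|$. For $j\le k$ we have $|X\cap[-2^{1-j},2^{1-j}]|\le C2^{-j}/T^2$. Thus, with probability at least $1-Ck/T^2\ge1/2$,
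\[
a_j^z,b_j^z\notin1+X\quad\text{and}\quad1-a_j^z>4\cdot2^{-j}/T^2\qquad\text{for all }j\le k .
\]
In this event, \eqref{eq:phi} and $b_j^z-1\le2^{1-j}$ give $h(a_j^z)<h(b_j^z)$. If $b_{j+1}^z\ne b_j^z$, then $b_{j+1}^z-1<(b_j^z-1)/2$, so \eqref{eq:phi} also gives $h(b_{j+1}^z)>h(b_j^z)$. The bisection therefore follows $z$ for $k$ steps, and $h'=-\gamma$ near each of its midpoints. It remains to choose $k$ of order $\kappa^{2/5}$.
\end{proof}

\subsection{Failure on an open set of inputs}

\begin{theorem}\label{thm:open}
Let $e$ be the first unit vector of $\R^n$. There are Lipschitz functions $f_1,f_2:\R^n\to\R$, both $C^\infty$ outside a closed null set and with $f_2\in C^1(\R^n)$, with the following property. All $(x_0,v,\varepsilon,\tilc)$ in a neighborhood of $(-31.5e,\,e,\,64,\,1/2)$ are admissible, and Algorithm \ref{algo} does not terminate
\begin{enumerate}
\item[(i)] for $f_1$ and any $c\in[\tilc,0.7]$,
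\item[(ii)] for $f_2$ and $c=\tilc$.
\end{enumerate}
\end{theorem}

Both functions have gradient $-e$ near $x_0$, so $e$ is the first direction that deterministic gradient sampling tries. They are built from a comb whose teeth carry smaller copies of the comb. The teeth are almost tied in step 4, and small perturbations break the ties in favor of a copy whose increasing pieces the grid will miss.

\begin{proof}
We use a parameter $\rho$, with $\rho=1$ for $f_1$ and $\rho=2/3$ for $f_2$.

\emph{Construction.} Let
\[
S:=\{y\in[12,64]+64\Z:\dist(y,\Z)\ge1/10\},
\]
and define $S'$ in the same way with $1/9$ in place of $1/10$. Choose a smooth $64$-periodic $\chi:\R\to[0,1]$ that is $1$ on $S'$ and $0$ outside $S$. Let $s_i:=16.25\,(i\bmod4)$. The four arcs $[s_i,s_i+12]$ are disjoint modulo $64$, and the $1/9$-neighborhoods of the four sets $s_i+\Z$ are disjoint. Hence
\begin{equation}\label{eq:two}
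\text{for each $y$, we have $\chi(y-s_i)\ne1$ for at most two residues $i$ modulo $4$.}
\end{equation}

Let $\sigma:=2^{-11}$, let $\mu>0$ be sufficiently small depending on $\sigma$ and $\chi$, and let $\bar\tau:=\mu/1000$. Set $z_i:=i+\sigma s_i$ and
\[
d_i:=\begin{cases}2-\mu/4,&i\le3,\\2,&i\ge4,\end{cases}\qquad
\tau_i:=\begin{cases}-(1-\rho)\bar\tau,&i\le7,\\(1-\rho)\bar\tau,&i\ge8.\end{cases}
\]
Let $\Phi$ vanish outside $[0,64]$, and for $i=0,\dots,63$ let
\[
\Phi(y):=\begin{cases}
d_i-\tau_i(y-z_i)&\text{on the \emph{platform} }[z_i,z_i+64\sigma],\\
d_i-(y-i)+\mu\chi(y/\sigma-s_i)&\text{on the \emph{ramp} }(z_i+64\sigma,z_{i+1}).
\end{cases}
\]
Make $\Phi$ smooth by changing it within distance $\sigma/100$ of the breakpoints. From now on, ramps exclude these zones. Iterating
\[
\Psi(y)=\Phi(y)+\rho\sigma\sum_{i=1}^{63}\Psi\big((y-z_i)/\sigma\big)
\]
defines $\Psi$ as a sum of rescaled copies of $\Phi$. The copies of generation $s$ have disjoint supports of total length $O((63\sigma)^s)$, and these supports are nested. So $\Psi$ is smooth outside a compact null set. For $\rho=2/3$, the series of derivatives converges uniformly, so $\Psi\in C^1$. For $\rho=1$, each copy is constant on the support of each copy two generations later. At each point at most two terms then have a nonzero derivative, so $\Psi$ is Lipschitz.

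\emph{An invariant.} Fix $\ell$ close to $1$. All terms $o(1)$ below are uniform as $\ell\to1$. A function $H$ together with an interval $[b-64\ell,b]$ is a \emph{trap} if $b\in S\cap[0,64]$ and
\begin{enumerate}
\item[(a)] $H(y)=\Psi(y)+\tau y$ on $[0.01,63.99]$ for some $|\tau|\le\bar\tau$,
\item[(b)] on $[-64,-0.01]$, the function $H$ is smooth and negative with $H'\le-1/2$.
\end{enumerate}
On the ramps within $[0.01,63.99]$, we then have $H>0$ and $H'\le-1/2$. We claim that, starting from a trap, $H$ is smooth with $H'\le-\rho/2$ near each of the next eleven midpoints, and that the result is again a trap after rescaling.

The first six midpoints have the form $b-l\ell$ with $0<l<64$, so they have distance at least $1/11$ from $\Z$. Let $i_0:=\lfloor b\rfloor\ge12$. Points with $l>i_0$ are covered by (b) and never become right endpoints. For $0\le l\le i_0$, the point lies on ramp $i_0-l$. Since $1/\sigma\in64\Z$,
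\begin{equation}\label{eq:tie}
H(b-l\ell)=\text{const}+d_{i_0-l}-\tau l+\mu\chi(b/\sigma-s_{i_0-l})+o(1).
\end{equation}

\emph{Bisections 1--4.} Here $l$ is a multiple of $4$, so the term with $\chi$ cancels in every comparison. As $64\bar\tau<\mu/4$, the right endpoint stays on ramps of index at least $4$. If $\tau>\bar\tau/3$, then it never moves. If $\tau<-\bar\tau/3$, then it moves whenever the midpoint exceeds $4$. In that case the left endpoint stays below $4$, so the right endpoint ends on a ramp of index at most $7$.

\emph{Bisections 5--6.} The new right endpoint has the largest value among three points whose ramps have different indices modulo $4$. Let $i\ge1$ be its ramp. By \eqref{eq:two} and \eqref{eq:tie},
\begin{equation}\label{eq:safe}
\chi(b/\sigma-s_i)\ge1/2 .
\end{equation}
These two steps lower the index by at most $3$. So $i\ge8$ implies $\tau\ge-\bar\tau/3$, and $i\le7$ implies $\tau\le\bar\tau/3$. For both values of $\rho$, it follows that $\hat\tau:=(\tau-\tau_i)/\rho$ satisfies $|\hat\tau|\le\bar\tau$. The function
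\[
\hat H(\hat y):=\frac{H(z_i+\sigma\hat y)-d_i-\tau z_i}{\rho\sigma}
\]
thus satisfies (a) with $\hat\tau$. It satisfies (b) because $[-64,-0.01]$ corresponds to the low end of ramp $i-1$.

\emph{Bisections 7--11.} We start from an interval $[\alpha,\beta]$ of length $\ell$ with $\alpha$ on ramp $i-1$ and $\beta$ on ramp $i$. By \eqref{eq:tie}, $H(\alpha)=H(\beta)+O(\mu)$. The five midpoints lie in the grid $b+64\sigma\ell\Z$. In the coordinate $\hat y$, this grid has one point $\hat b$ in $(0,64\ell]$, and $\hat b\equiv b/\sigma-s_i+o(1)$ modulo $64$. By \eqref{eq:safe}, $\chi(\hat b)>0$. So $\hat b\in S\cap[0,64]$, and $\hat b$ lies on a ramp of $\hat H$. All other grid points in $[\alpha,\beta]$ lie on ramp $i-1$ or ramp $i$.

A midpoint on ramp $i-1$ is at least $64\sigma\ell$ to the right of $\alpha$. Its value is below $H(\beta)$, so it becomes the left endpoint. A midpoint on ramp $i$ becomes the right endpoint, because $H$ decreases there. So does $z_i+\sigma\hat b$, whose value exceeds $d_i+\tau z_i$ and hence all values on ramp $i$. We arrive at $[\hat b-64\ell,\hat b]$, which proves the claim.

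\emph{Conclusion.} Choose a smooth $\Theta$ with $\Theta(y)=-y-128$ for $y\le-0.01$ and $\Theta(y)=0$ for $y\ge0.01$. Set
\[
f(x):=\tfrac12\big(\Psi(y)+\Theta(y)-y\big),\qquad y:=\langle x,e\rangle .
\]
Along the search ray, $2h$ equals $H(y):=\Psi(y)+\Theta(y)+\tau y$ up to a constant, where $\tau=2\tilc\|v\|^2/\langle v,e\rangle-1$. For inputs near the stated one, $\tau$ is near $0$, $\ell$ is near $1$ and $b$ is near $32.5$. So the input is admissible and the bisection starts in a trap.

Step 3 stops only if $H'>-2\gamma/\langle v,e\rangle$. For $\rho=1$, the claim gives $H'\le-1/2$ at all midpoints, which proves (i). For $\rho=2/3$, it gives $H'<0$ at all midpoints, which proves (ii).
\end{proof}

The function $f_2$ cannot be chosen with a Lipschitz gradient. More generally, let $f$ be weakly lower semismooth and let $h'$ have locally bounded variation. For almost every $\varepsilon$, \eqref{eq:inv} and \eqref{eq:ae} show that an infinite run with $\tilc=c$ forces $h'$ to alternate infinitely often between nonpositive and positive values. Changing $c$ adds a constant to $h'$, and a function of bounded variation crosses almost every level only finitely often. So in this class, even the original bisection terminates for almost every admissible $(\varepsilon,c)$.

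\section{Conclusion and future work}\label{sec:conclusion}

A random radius lowers the exponent of $\kappa$ in the cost of the improved bisection from at least $1$ to exactly $2/5$, and it makes countably many violations of weak lower semismoothness harmless. In general, however, generic inputs do not guarantee termination.

Theorems \ref{thm:upper} and \ref{thm:lower} differ by a factor $(\log\kappa)^3$, and we do not know whether any logarithm is needed. They concern the comparison rule of Algorithm \ref{algo} and say nothing about the best randomized line search. The rule in \cite{KL2022}, which compares average slopes, may have a different exponent. It would also be interesting to find the largest H\"older exponent that $\nabla f_2$ can have in Theorem \ref{thm:open}.

\appendix
\section{Uncountable exceptional sets}\label{sec:appendix}

We need a function that takes the same value at many grid points at once. The following lemma is an explicit variant of the Rokhlin lemma for commuting transformations \cite{KW1972}. Here $\{\cdot\}$ denotes the fractional part.

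\begin{lemma}\label{lem:phase}
Let $Q$ be a finite set of positive rationals and $\eta>0$. There is a function $\omega:(0,\infty)\to\R$ such that $\omega-\ln$ is a step function on every compact interval, and such that $\omega(qr)=\omega(r)$ for all $q\in Q$ and all $r\in[1,2]$ outside a set of measure $\eta$.
\end{lemma}
\begin{proof}
Write each $q\in Q$ as $\prod_{i=1}^dp_i^{e_i}$ with distinct primes $p_i$ and $\sum_i|e_i|\le D$. Let $M$ be a large integer. The numbers $\ln p_i$ are rationally independent. So by Kronecker's theorem, there are arbitrarily large $\nu_i$ such that $\nu_i\ln p_l$ is within $M^{-2}$ of $\delta_{il}/M$ modulo $1$ for all $l$.

Let $k_i(t):=\lfloor M\{\nu_i\ln t\}\rfloor$. Then $k_i(qr)=k_i(r)+e_i$, unless $M\{\nu_i\ln r\}$ is within $D/M$ of an integer or within $D+1$ of $0$ or $M$. For large $\nu_i$, these $r\in[1,2]$ have measure $O((D+1)/M)$. Take $\omega(t):=\ln t-\sum_ik_i(t)\ln p_i$.
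\end{proof}

\begin{theorem}\label{thm:uncountable}
Let $E\subseteq(0,1)$ be compact and uncountable, and let $n=1$, $x_0=0$, $v=1$ and $\tilc<c$. There is a Lipschitz function $f$, which is $C^\infty$ outside $E$, such that $N=\infty$ for a set of $\varepsilon\in[1,2]$ of positive measure.
\end{theorem}
\begin{proof}
By the Cantor--Bendixson theorem, we may assume that $E$ is perfect. Let $Q_k:=2^{-k}\{1,\dots,2^k\}$. For fixed $k$, the grid $rQ_k$ meets a set of small measure only for a small set of $r$. We will discard countably many sets of radii, and we choose them with total measure at most $1/4$.

\emph{A Cantor set in $E$.} For binary words $w$, we construct closed intervals $I_w$ and open \emph{cores} in $I_w$ that meet $E$. Start with $I_\emptyset:=[\frac14\min E,3]$ and the core $(\frac12\min E,1)$. Given generation $s-1$, pick two points $e_{w0}\ne e_{w1}$ of $E$ in the core of each $I_w$. Then make the following choices in order, discarding small sets of radii.
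\begin{itemize}
\item Choose $k$ such that the new points $e$ are more than $2^{2-k}$ apart.
\item Choose $d<\min\{2^{-s},2^{-k}\}$ such that the intervals $[e-d,e+d]$ lie in the old cores and are missed by $rQ_k$.
\item Choose $k'$ with $2^{1-k'}<d/2$, and $d'<d/2$ such that the intervals $[e-d',e+d']$ are missed by $rQ_{k'}$.
\end{itemize}
The new intervals are $[e-d',e+d]$, with cores $(e-d',e+d')$. Let $U_s$ be their union and $Z:=\bigcap_sU_s\subseteq E$. For every remaining $r$, no $z\in Z$ is a grid point, and the neighbors of every $z\in Z$ have the following properties.
\begin{enumerate}
\item[(P1)] A neighbor in $U_s$ lies in the same component of $U_s$ as $z$.
\item[(P2)] If $a_j^z\in U_s$, then $b_j^z\in U_s$.
\item[(P3)] Positive neighbors outside $U_{s+1}$ lie in $rQ_{k_s}$, for an increasing sequence $(k_s)$ that is independent of $z$ and $r$.
\end{enumerate}
Indeed, positive neighbors lie in $[z/2,2]\subseteq U_0$. For $s\ge1$, the neighbor in (P1) has depth larger than $k$, and the one in (P2) has depth larger than $k'$. Property (P3) holds because $Z$ has positive distance from the complement of $U_{s+1}$.

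\emph{The function.} Apply Lemma \ref{lem:phase} to $Q_{k_s}$ to obtain $\omega_s$, and discard the exceptional radii. For $w$ of length $s$, let $V_w:=\operatorname{int}I_w\setminus U_{s+1}$. Choose smooth $\pi_w,\zeta_w:\R\to[0,1]$ as follows. The function $\pi_w$ is supported in $\operatorname{int}I_w$ and equals $1$ near $I_{w0}\cup I_{w1}$. The function $\zeta_w$ is supported in $V_w$, away from the jumps of $\omega_s$ and $\omega_{s+1}$. Both equal $1$ on an open set $Y_w$ that fills almost all of $V_w$. After discarding further radii, all points of $rQ_{k_s}$ in $I_w\setminus U_{s+1}$ lie in $Y_w$.

For $i\in\{0,1\}$, let $A_i:=(i/2,(i+1)/2)+\Z$. Choose smooth $1$-periodic functions $\psi_i$ and $\chi_i\ge0$ such that $\psi_i'=-1$ on $A_i$ and $\chi_i$ is positive exactly on $A_i$. Let $\varphi_{wi}(t)$ be $0$ to the left of $I_{wi}$ and $3-t$ to its right. For $w=w_1\dots w_s$, with the convention $w_0:=0$, set
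\[
u_w:=\zeta_w\Big(\frac{\psi_{w_s}(\lambda_s\omega_s)}{\lambda_s}+\mu_s\sum_{i=0}^1\chi_i(\lambda_{s+1}\omega_{s+1})\,\varphi_{wi}\Big),\qquad
H:=\sum_w\big(\theta_{|w|}\pi_w+u_w\big).
\]
First choose $\theta_s\in(0,2^{-s}]$ with $\theta_s|\pi_w'|\le2^{-s}$. Then choose all $\lambda_s$ large, and finally all $\mu_s>0$ small. Since $\omega_s'(t)=1/t\ge1/3$ on $U_0$, we can achieve that
\begin{itemize}
\item $|u_w|<\frac13\min\{\theta_s,\theta_{s+1}\}$, and the $u_w'$ are uniformly bounded,
\item $u_w'(t)\le-1/4$ whenever $t\in Y_w$ and $\lambda_s\omega_s(t)\in A_{w_s}$,
\item $\lambda_0\omega_0(r)\in A_0$ for a set of $r\in[1,2]$ of measure at least $1/3$.
\end{itemize}
The $u_w$ have disjoint supports, so $H$ is Lipschitz. Outside $Z$ the sum is locally finite, so $H$ is smooth there. Set $f(t):=4\gamma H(t)-\tilc t$, so that $h=4\gamma H$.

\emph{The run.} Take a remaining $r$ with $\lambda_0\omega_0(r)\in A_0$. These radii have measure at least $1/12$. For almost all of them, the conditions $\lambda_s\omega_s(r)\in A_{w_s}$ define an infinite word, and thus a point $z\in Z$.

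By (P1), each positive neighbor $t$ of $z$ lies in $U_s\setminus U_{s+1}$ for some $s$, which we call its \emph{level}. By (P1) and (P3), it lies in $Y_w$ for $w=w_1\dots w_s$, and it satisfies $\omega_s(t)=\omega_s(r)$ and $\omega_{s+1}(t)=\omega_{s+1}(r)$. Hence $h'(t)\le-\gamma$ and
\[
H(t)=\theta_0+\dots+\theta_s+u_w(t).
\]
So neighbors of a higher level have larger values, and all values exceed $H(0)=0$. Among the neighbors of level $s$, the function $u_w$ is a constant plus a positive multiple of $\varphi_{ww_{s+1}}$. Thus, within a level, right neighbors have larger values than left neighbors, and their values increase toward $z$. Together with (P2), this gives the inequalities in \eqref{eq:inv} for all neighbors of $z$. The bisection therefore follows $z$ and rejects every midpoint.
\end{proof}

\end{document}
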